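# Quickest Detection of an Approaching Object Against an Unknown Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest detection of an exploding process is considered when none of the densities is known and no training data are available. The mean time to a false alarm must be at least $\gamma$ under every i.i.d. law. For a change between two i.i.d. laws, this requirement forces a worst-case delay of order $\gamma$. It is shown that an exploding process can be detected through its own growth. The optimal Lorden delay is the time at which the Jensen–Shannon information $J_n$ among the first $n$ post-change densities reaches $(1+o(1))\log\gamma$. A single rank-based algorithm attains this delay for every exploding process with $J_n/\log^2 n\to\infty$. No moment, smoothness or parametric assumption is needed.

## 1. Introduction

Quickest change detection concerns a stream of measurements whose law changes at an unknown time. An alarm should follow the change closely and should rarely precede it [12, 14, 15]. Brucks, Banerjee and Mishra [3] model an approaching object by an *exploding process*, in which the post-change densities increase in the monotone likelihood ratio (MLR) order. Their EX-CUSUM algorithm compares these densities with the pre-change, or background, density. All of them must be known.

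In this paper, we ask how quickly an approaching object can be detected when nothing is known about the background and the approach may have begun with the first measurement.

In the classical model this is hopeless, because a change at time one produces just another i.i.d. sequence. An exploding process is different, since its later measurements can be compared with its earlier ones. We determine the first-order value of this comparison.

1. We give a lower bound on the delay of every rule that controls false alarms under all i.i.d. laws, even a rule designed for the true densities (Theorem 4.2).
2. We construct one algorithm, using only ranks, that attains the bound for all exploding processes satisfying a growth condition (Theorem 5.7). If the change comes late, it also matches, in probability, the first-order delay of EX-CUSUM (Corollary 5.8).
3. The main step is a finite-sample inequality. For every MLR-ordered sample of size $n$, our statistic recovers a fraction $1-\epsilon$ of the information against the i.i.d. hypothesis, less $C_\epsilon\log^2 n$ (Theorem 5.6). The order $\log^2 n$ is the best possible, and stochastic order cannot replace MLR order (Proposition 5.9).

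### 1.1 Satellite Application

The motivating application in [3] is the detection of debris approaching a satellite. A sensor that has just been switched on, or turned to a new part of the sky, has no record of its background. Its response may also have been distorted by an unknown increasing function. The algorithm below needs no background record and is unaffected by such a distortion.

## 2. Model and Problem Formulation

### 2.1 Data Model

Densities are taken with respect to Lebesgue measure on $\mathbb R$, and $D$ denotes Kullback–Leibler divergence. We write $p\prec q$ if
$$p(y)q(x)\le p(x)q(y)\quad\text{for all }x<y.$$
This is the MLR order. It is transitive and implies stochastic order.

**Definition 2.1.** A finite sequence $p_1\prec\dots\prec p_n$ is called a *chain*. Following [3], a sequence of independent variables with densities $f_0\prec f_1\prec\cdots$ is called an *exploding process*.

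For a finite set $B$ of indices, put
$$\bar p_B=\frac1{|B|}\sum_{i\in B}p_i,\qquad J(B)=\sum_{i\in B}D(p_i\|\bar p_B).$$
For every density $h$,
$$\sum_{i\in B}D(p_i\|h)=J(B)+|B|\,D(\bar p_B\|h).\tag{1}$$
Thus the Jensen–Shannon information $J(B)$ is the divergence from the product of the $p_i$ to the nearest i.i.d. law. It is nondecreasing in $B$. Since $p_i\le|B|\bar p_B$, it is at most $|B|\log|B|$.

Let $\bar f_n$ and $J_n$ denote these quantities for $f_0,\dots,f_{n-1}$, and let
$$N(a)=\min\{n:J_n\ge a\}.$$
Our growth condition is
$$J_n/\log^2n\to\infty.\tag{G}$$

### 2.2 Change Point Model

Under $\mathsf P_\nu$ the observations are independent, with
$$X_t\sim\begin{cases}g,&t<\nu,\\ f_{t-\nu},&t\ge\nu,\end{cases}\qquad g\prec f_0\prec f_1\prec\cdots.$$
Each $f_j$ is assumed absolutely continuous with respect to $g$, as is implicit in the likelihood ratios of [3]. Under $\mathsf P^h$ the observations are i.i.d. with density $h$.

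### 2.3 Problem Formulation

The delays of Lorden [14] and Pollak [15] for a stopping time $\tau$ are
$$\begin{aligned}
\mathrm{WADD}(\tau)&=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E_\nu[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}],\\
\mathrm{CADD}(\tau)&=\sup_{\nu\ge1}\mathsf E_\nu[\tau-\nu+1\mid\tau\ge\nu]\le\mathrm{WADD}(\tau).
\end{aligned}$$
Because the background is unknown, false alarms are constrained under every density:
$$\begin{aligned}
\mathcal C_\gamma&=\{\tau:\mathsf E^h\tau\ge\gamma\text{ for all }h\},\\
\mathcal C^*_\gamma&=\{\tau:\mathsf P^h(\tau\le t)\le t/(2\gamma)\text{ for all }h,t\}.
\end{aligned}$$
Integrating the tail shows that $\mathcal C_\gamma^*\subset\mathcal C_\gamma$. We study Lorden's problem over $\mathcal C_\gamma$ and Pollak's problem over $\mathcal C_\gamma^*$. Every statement about $\mathcal D(\gamma)$ below holds for both
$$\mathcal D(\gamma)=\inf_{\tau\in\mathcal C_\gamma}\mathrm{WADD}(\tau)\qquad\text{and}\qquad \mathcal D(\gamma)=\inf_{\tau\in\mathcal C^*_\gamma}\mathrm{CADD}(\tau).$$
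Throughout, $A=\log\gamma$.

## 3. Candidate Algorithm: Merge-Sort CUSUM

Consider a window $x_1,\dots,x_n$ with $n\ge2$, and put $\ell=\log(n+1)>1$. Form the merge-sort tree with root $[n]=\{1,\dots,n\}$. Each interval $B$ of size $m\ge2$ has two children: $B_0$, its first $\lfloor m/2\rfloor$ indices, and $B_1$, the rest.

We use two elementary properties of this tree.

- A child has at most $2/3$ the size of its parent.
- If a generation contains a node of size at least two, then its nodes partition $[n]$ and their sizes differ by at most one.

At a node $B$ of size $m\ge2$, sort the values $x_i$, $i\in B$. Set $y_r=1$ if the $r$th smallest comes from $B_1$, and $y_r=0$ otherwise. With $w=|B_1|/m$ and $0\log0=0$, define
$$G_B=\max_{0\le\theta_1\le\dots\le\theta_m\le1}\ \sum_{r=1}^m\Big[y_r\log\frac{\theta_r}{w}+(1-y_r)\log\frac{1-\theta_r}{1-w}\Big].\tag{2}$$
This is the two-sample likelihood ratio statistic for MLR order of Dykstra, Kochar and Robertson [5]. The maximizer is the isotonic regression $\hat y$ of $y$, that is, the sequence of slopes of the greatest convex minorant of the partial sums [16, Chapter 1]. Hence
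$$G_B=\sum_r\mathrm{kl}(\hat y_r,w),$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

We combine the nodes by soft thresholding, an idea borrowed from wavelet estimation [4]:
$$T(x_1,\dots,x_n)=\sum_{B:\,|B|\ge2}\Big[\big(\sqrt{G_B}-4\sqrt\ell\big)^+\Big]^2 .$$
This statistic depends only on the ranks and takes $O(n\log n)$ operations to compute. The *merge-sort CUSUM* (MS-CUSUM) algorithm maximizes over the window length:
$$V_t=\max_{2\le n\le t}\big\{T(X_{t-n+1},\dots,X_t)-2\log n\big\},\qquad
\tau_{ms}=\inf\{t\ge2:V_t\ge\log(4\gamma)\}.$$
Its only input is $\gamma$.

## 4. Asymptotic Lower Bound on the Performance

### 4.1 Earlier Results and Their Limitations

When the densities are known and $n^{-1}\sum_{j<n}D(f_j\|g)\to I\in(0,\infty)$, the optimal delay is $(1+o(1))A/I$ under moment conditions [3]. This extends the theory of Lai [12]. Liang, Tartakovsky and Veeravalli [13] allow nonlinear growth of the cumulative divergence and an unknown post-change parameter. Hou et al. [8] obtain robust rules from least favorable post-change laws. In these results on nonstationary changes the background is known.

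For unknown backgrounds, Gordon and Pollak [6] developed rank procedures for a change to a stochastically larger i.i.d. law. Krieger, Pollak and Yakir [10] studied surveillance of a linear regression. Recently, Saha and Ramdas [17] and Bhattacharyya and Ramdas [2] obtained first-order optimal rules with both laws unknown. Their optimality results concern a stationary post-change law and a change point that tends to infinity, so that the background can be learned. It is observed in [17] that the worst-case delay degenerates in that setting. Related impossibility results for a fixed amount of pre-change data appear in [2, 11].

We retain the worst case over all change points. For exploding processes it need not degenerate.

### 4.2 Lower Bound for an Unknown Background

The following lemma replaces the usual moment conditions.

**Lemma 4.1.** *If $p,h$ are densities with $p\le nh$, and $0<s<1$, then for either choice of sign,*
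$$\int h\,(p/h)^{1\pm s}\le\exp\{\pm s(1\pm s)n^{\pm s}D(p\|h)\}.$$

*Proof.* For $0\le u\le n$,
$$u^{1\pm s}-1-(1\pm s)(u-1)\le\pm s(1\pm s)n^{\pm s}(u\log u-u+1).$$
Indeed, both sides and their first derivatives vanish at $u=1$, and their second derivatives are ordered in the same way on $(0,n]$. Put $u=p/h$, integrate against $h$, and use $1+x\le e^x$. ∎

**Theorem 4.2.** *The following hold as $\gamma\to\infty$.*

1. *Under (G), $\mathcal D(\gamma)\ge N((1-\epsilon)A)-o(1)$ for every $\epsilon\in(0,1)$.*
2. *For every exploding process, $\mathcal D(\gamma)\ge(1-o(1))A/\log A$.*
3. *If $J_\infty=\sup_nJ_n<\infty$, then $\mathcal D(\gamma)\ge\gamma e^{-2J_\infty}/16$.*

*Proof.* Fix $n\ge1$ and $\tau\in\mathcal C_\gamma$. We apply the block argument of [12] under the background $h=\bar f_n$. There is a $\nu\in\{1,n+1,2n+1,\dots\}$ with $\mathsf P^h(\tau\ge\nu)>0$ and
$$\mathsf P^h(\tau<\nu+n\mid\tau\ge\nu)\le2n/\gamma.\tag{3}$$
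Otherwise $\mathsf P^h(\tau>kn)\le(1-2n/\gamma)^k$ for all $k$, which gives $\mathsf E^h\tau\le\gamma/2$.

Let $\mathsf Q$ be the law with change point $\nu$ and pre-change density $h$, and put $\beta=\mathsf Q(\tau<\nu+n\mid\tau\ge\nu)$. Given the first $\nu-1$ observations, the future has the same law under $\mathsf Q$ and $\mathsf P_\nu$. Also, $h$ is absolutely continuous with respect to $g$. Therefore
$$\mathrm{WADD}(\tau)\ge\mathsf E_{\mathsf Q}[\tau-\nu+1\mid\tau\ge\nu]\ge(n+1)(1-\beta).\tag{4}$$
If $\tau\in\mathcal C_\gamma^*$, then (3) holds with $\nu=1$. In that case $\mathsf Q=\mathsf P_1$, and (4) holds for CADD as well.

Up to time $\nu+n-1$, the likelihood ratio of $\mathsf Q$ to $\mathsf P^h$ is $\prod_{j<n}(f_j/h)(X_{\nu+j})$. It is independent of $\{\tau\ge\nu\}$. Hölder's inequality, (3) and Lemma 4.1 give
$$\beta\le\exp\Big\{-\frac s{1+s}\Big[A-\log(2n)-(1+s)n^sJ_n\Big]\Big\}.$$

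Suppose that $n=n(\gamma)\to\infty$, $J_n\le(1-\epsilon)A$ and $\log^2n=o(A)$. Take $s=\epsilon/(4\log n)$. Eventually $(1+s)n^s\le e^{\epsilon/2}$, and the bracket is at least $\epsilon A/4$. Then
$$\beta\le\exp\{-\epsilon^2A/(32\log n)\}=o(1/n),$$
so $\mathcal D(\gamma)\ge n+1-o(1)$. Part 1 follows with $n=N((1-\epsilon)A)-1$, for which (G) gives $\log^2n=o(A)$. Part 2 follows with $n=\lfloor(1-\epsilon)A/\log A\rfloor$, because $J_n\le n\log n$.

For part 3, take $n=\lfloor\gamma e^{-2J_\infty}/8\rfloor$. Conditionally on $\{\tau\ge\nu\}$, the divergence of $\mathsf Q$ from $\mathsf P^h$ up to time $\nu+n-1$ is $J_n$. Data processing and (3) give $\beta\log(\gamma/2n)\le J_n+\log2$. Hence $\beta\le1/2$, and (4) applies. ∎

## 5. Optimality of the MS-CUSUM Algorithm

We first control false alarms. We then show that almost all the information in a chain lies in few nodes of the tree, so that little is lost by thresholding.

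### 5.1 Controlling the False Alarm

**Lemma 5.1.** *Under any $\mathsf P^h$, the variables $G_B$ of a window are independent, and*
$$\mathsf E^he^{(1-\epsilon)G_B}\le(|B|+1)^{2/\epsilon},\qquad0<\epsilon<1.$$

*Proof.* Merge sort is a bijection between the $n!$ orderings and the collections of label strings $y$, one for each split node. The strings are therefore independent, and each is uniform among the strings with $|B_1|$ ones.

We use a result going back to Sparre Andersen and Spitzer, in the form given in [1, Theorem 4]. Consider a random walk $S_k$ with i.i.d. continuous increments, run for an independent number of steps that equals $m\ge0$ with probability $(1-z)z^m$. The lengths and increments of the faces of its convex minorant form a Poisson process with intensity $k^{-1}z^k\mathsf P(S_k\in dx)$.

For bounded continuous $\psi$ and small $z$, the exponential formula for Poisson processes then gives
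$$\sum_{m\ge0}z^m\,\mathsf E\exp\Big\{\sum_{r=1}^m\psi(\hat y_r)\Big\}=\exp\Big\{\sum_{k\ge1}\frac{z^k}k\,\mathsf Ee^{k\psi(S_k/k)}\Big\},\tag{5}$$
where $\hat y$ is the isotonic regression of the first $m$ increments. Isotonic regression is a continuous map. Adding vanishing noise therefore extends (5), coefficient by coefficient, to Bernoulli($w$) increments.

Take $\psi=(1-\epsilon)\mathrm{kl}(\cdot,w)$ on $[0,1]$. Chernoff's bound gives $\mathsf P(k\,\mathrm{kl}(S_k/k,w)\ge x)\le2e^{-x}$. Thus every expectation on the right of (5) is at most $\kappa=2/\epsilon$. The coefficient of $z^m$ is then at most that of $(1-z)^{-\kappa}$, namely
$$\prod_{k=1}^m\Big(1+\frac{\kappa-1}k\Big)\le\prod_{k=1}^m\Big(1+\frac1k\Big)^{\kappa-1}=(m+1)^{\kappa-1}.$$
Finally, the uniform string is obtained by conditioning on $S_m=mw$. This value is the binomial mode and has probability at least $1/(m+1)$. ∎

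**Theorem 5.2.** *For all $h$ and $n\ge2$, $\mathsf E^he^{T(X_1,\dots,X_n)}\le2$. Consequently $\tau_{ms}\in\mathcal C_\gamma^*$.*

*Proof.* For $x\ge4\sqrt\ell$, Lemma 5.1 with $\epsilon=\sqrt\ell/x$ gives $\mathsf P^h(G_B\ge x^2)\le e^{-x^2+3x\sqrt\ell}$. Hence $U_B=(\sqrt{G_B}-4\sqrt\ell)^+$ satisfies
$$\mathsf P^h(U_B>u)\le e^{-u^2-5u\sqrt\ell-4\ell},\qquad u\ge0.$$
It follows that
$$\mathsf E^he^{U_B^2}\le1+e^{-4\ell}\int_0^\infty2ue^{-5u\sqrt\ell}\,du\le1+(n+1)^{-4}.$$
Multiplying over the $n-1$ independent nodes proves the first claim. By Markov's inequality,
$$\mathsf P^h(V_t\ge\log(4\gamma))\le\sum_{n\ge2}\frac2{4\gamma n^2}\le\frac1{2\gamma}.$$
A union bound over time proves the second claim. ∎

### 5.2 Locating the Information in a Chain

Fix a chain $p_1\prec\dots\prec p_n$, and write $J=J([n])$ and $\bar p=\bar p_{[n]}$. For a node $B$, put
$$j_B=|B_0|D(\bar p_{B_0}\|\bar p_B)+|B_1|D(\bar p_{B_1}\|\bar p_B),$$
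with $j_B=0$ for singletons. By (1), $J(B)=J(B_0)+J(B_1)+j_B$. So $J(B)$ is the sum of $j_{B'}$ over the nodes $B'\subseteq B$.

Let $\rho(p,q)=\int\sqrt{pq}$. For an interval $B$ of indices, define
$$d(B)=-\log\rho(p_{\min B},p_{\max B})\in[0,\infty],\qquad\delta(B)=1-e^{-d(B)}\le\min\{1,d(B)\}.$$
A node is called *interior* if it contains neither $1$ nor $n$.

**Lemma 5.3.**

1. *If $I_1,\dots,I_k$ are disjoint subintervals of an interval $B$, then $\sum_id(I_i)\le d(B)$.*
2. *Every node satisfies $j_B\le2|B|\delta(B)$ and $J(B)\le6|B|d(B)$.*
3. *Every family of disjoint interior nodes satisfies $\sum_B|B|\delta(B)\le4J$.*

*Proof.* For part 1, let $a,b,c$ be the square roots of densities $p\prec q\prec r$. The basic composition formula of total positivity [9] gives
$$\rho(p,q)\rho(q,r)-\rho(p,r)=\iint_{x<y}[a(x)b(y)-a(y)b(x)]\,[b(x)c(y)-b(y)c(x)]\,dx\,dy\ge0.$$
Iterate this inequality and use $\rho\le1$.

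For part 2, write $q_0=\bar p_{B_0}$ and $q_1=\bar p_{B_1}$. Cauchy–Schwarz gives $w(1-w)(\sqrt{q_0}+\sqrt{q_1})^2\le\bar p_B$. Bounding each divergence by the $\chi^2$ divergence, we get
$$j_B\le|B|\,w(1-w)\int\frac{(q_1-q_0)^2}{\bar p_B}\le2|B|\,(1-\rho(q_0,q_1)).$$
By joint concavity of $\rho$ and part 1, $\rho(q_0,q_1)\ge e^{-d(B)}$. This proves the first bound. The nodes $k$ generations below $B$ are disjoint and have size at most $(2/3)^k|B|$. By part 1, they contribute at most $2(2/3)^k|B|d(B)$ to $J(B)$. Summing over $k\ge0$ proves the second bound.

For part 3, put $u_k=\delta([k,n+1-k])$ for $1\le k\le n/2$, and $u_k=0$ for larger $k$. This sequence is nonincreasing. The triangle inequality and the bound $\|\sqrt p-\sqrt q\|_2^2\le D(p\|q)$ give
$$\sum_ku_k=\frac12\sum_{k\le n/2}\|\sqrt{p_k}-\sqrt{p_{n+1-k}}\|_2^2\le\sum_{i=1}^n\|\sqrt{p_i}-\sqrt{\bar p}\|_2^2\le J.\tag{6}$$

Singletons have $\delta(B)=0$ and may be ignored. Any other interior node $B$ has a node of size at least $|B|-1$ on each side. So $k(B)=\min\{\min B,\ n+1-\max B\}$ satisfies $k(B)\ge|B|$, and $\delta(B)\le u_{k(B)}$.

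The nodes with $k(B)\le t$ therefore lie within the first $2t$ or the last $2t$ indices, and their total size is at most $4t$. Summation by parts gives
$$\sum_B|B|\delta(B)\le\sum_t4t(u_t-u_{t+1})=4\sum_tu_t\le4J.\qquad∎$$

Very small nodes cannot pass the threshold in $T$. The next lemma shows that they carry little of the information.

**Lemma 5.4.** *For $M\ge1$ and $\epsilon>0$ there is an $n_0(M,\epsilon)$ such that every chain of length $n\ge n_0$ satisfies*
$$\sum_{|B|\le M\ell}j_B\le\epsilon(J+1)+144M\ell^2.$$

*Proof.* Consider a generation whose largest node has size $m$, with $2\le m\le2M\ell$. We claim that, for $n$ large in terms of $M$, the sum over this generation satisfies
$$\sum_Bj_B\le24(J+1)/\ell+24m\ell.\tag{7}$$

Group its nodes from left to right into segments, closing a segment as soon as its sum of $\delta(B)$ reaches $2\ell$. Let $K$ be the number of closed segments. Each segment, including the unfinished one, has sum at most $3\ell$. By Lemma 5.3,
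$$\sum_Bj_B\le6m\ell(K+1).\tag{8}$$
This proves (7) if $K\le3$.

If $K\ge4$, attach the unfinished segment to the last closed one. Every segment $S$ has $d(S)\ge2\ell$. It contains at least $2\ell$ nodes, each of size at least $m/2$, so $|S|\ge m\ell$.

Keep either the odd-numbered or the even-numbered segments, whichever cover more indices. At least $(K-1)/2$ segments are kept, and they cover $n'\ge n/2$ indices. Indices $i,i'$ in different kept segments are separated by a whole segment, so $\rho(p_i,p_{i'})\le e^{-2\ell}\le n^{-2}$.

For kept segments, put $\sigma_S=\sum_{i\in S}p_i$ and $\sigma=\sum_S\sigma_S$. By (1) and the monotonicity of $J(\cdot)$,
$$J\ge\sum_S|S|\,D\Big(\frac{\sigma_S}{|S|}\Big\|\frac\sigma{n'}\Big)=\sum_S|S|\log\frac{n'}{|S|}-\sum_S\int\sigma_S\log\frac\sigma{\sigma_S}.$$
Since $\log(1+x)\le\sqrt x$, the subtracted term is at most $\sum_S\int\sqrt{\sigma_S(\sigma-\sigma_S)}$. This is at most the sum of $\rho(p_i,p_{i'})$ over ordered pairs in different kept segments, hence at most $1$.

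All but at most one of the kept segments have $m\ell\le|S|\le n'/2$. For $n$ large in terms of $M$, the concave function $x\log(n'/x)$ is at least $m\ell^2/2$ at both ends of this range, and therefore throughout it. Thus
$$J+1\ge(K-3)m\ell^2/4.$$
Together with (8), this proves (7).

Every node with $2\le|B|\le M\ell$ belongs to one of the generations considered. Their values of $m$ decrease by a factor of at least $3/2$ at each step. So there are $O(\log(2M\ell))$ such generations, and their values of $m$ sum to at most $6M\ell$. Sum (7) and use $\log(2M\ell)/\ell\to0$. ∎

**Lemma 5.5.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that every chain of length $n\ge2$ admits a partition $\mathcal P$ of $[n]$ into nodes with*
$$|\mathcal P|\le\epsilon^2J/\ell+C_\epsilon\ell,\qquad\sum_{B\in\mathcal P}J(B)\le\epsilon J+C_\epsilon\ell^2.$$

*Proof.* Choose an integer $r$ with $48(2/3)^r\le\epsilon/2$, and put $M=24\cdot2^r/\epsilon^2$. For $n<n_0(M,\epsilon/2)$, use singletons and enlarge $C_\epsilon$.

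Otherwise, call a node *active* if $|B|>M\ell$ and either $B$ is not interior or $d(B)>1$. In a first stage, start from the root and split cells until none is active. In a second stage, split every cell for $r$ further generations, leaving singletons unchanged. This gives $\mathcal P$.

At most $2\lceil\log_2n\rceil\le6\ell$ active nodes are not interior. For $k\ge0$, the interior active nodes with size in $\big((3/2)^kM\ell,\ (3/2)^{k+1}M\ell\big]$ are disjoint and have $\delta(B)>1/2$. By Lemma 5.3(3), there are at most $8(2/3)^kJ/(M\ell)$ of them. Hence
$$|\mathcal P|\le2^r\Big(1+6\ell+\frac{24J}{M\ell}\Big)\le\frac{\epsilon^2J}\ell+7\cdot2^r\ell.$$

A first-stage cell $B$ with $|B|>M\ell$ is interior and has $d(B)\le1$, so $d(B)\le2\delta(B)$. By Lemma 5.3(1) and (2), the final cells inside it have total information at most $12(2/3)^r|B|\delta(B)$. By Lemma 5.3(3), these terms sum to at most $\epsilon J/2$.

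All remaining final cells have size at most $M\ell$. By Lemma 5.4, their total information is at most $\epsilon(J+1)/2+144M\ell^2$. ∎

### 5.3 A Uniform Lower Bound for the Rank Statistic

**Theorem 5.6.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For every $n\ge2$ and every chain, if $X_i\sim p_i$ independently, then*
$$\mathsf P\big(T(X_1,\dots,X_n)<(1-\epsilon)J-C_\epsilon\log^2(n+1)\big)\le n^{-3}.$$

*Proof.* Put $\eta=\epsilon/20$, and take $\mathcal P$ from Lemma 5.5 with parameter $\eta$. Below, $C$ depends only on $\eta$ and may change from line to line.

Let $B$ be one of the $|\mathcal P|-1$ nodes split in forming $\mathcal P$. The inequality defining $\prec$ is bilinear, so $\bar p_{B_0}\prec\bar p_{B_1}$. Therefore $w\bar p_{B_1}/\bar p_B$ is nondecreasing on $\{\bar p_B>0\}$. Its values at the sorted observations are admissible in (2), and almost surely
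$$G_B\ge\sum_{i\in B_0}\log\frac{\bar p_{B_0}}{\bar p_B}(X_i)+\sum_{i\in B_1}\log\frac{\bar p_{B_1}}{\bar p_B}(X_i).$$
Over the split nodes, the right sides telescope to
$$Z=\sum_{B\in\mathcal P}\sum_{i\in B}\log\frac{\bar p_B}{\bar p}(X_i).$$
We have $[(\sqrt G-\lambda)^+]^2\ge(1-\eta)G-\lambda^2/\eta$ for $G,\lambda\ge0$, and the other terms of $T$ are nonnegative. Hence
$$T\ge(1-\eta)Z-16\ell|\mathcal P|/\eta\ge(1-\eta)Z-16\eta J-C\ell^2.\tag{9}$$

By (1) and Lemma 5.5,
$$J_{\mathcal P}:=\sum_{B\in\mathcal P}|B|D(\bar p_B\|\bar p)=J-\sum_{B\in\mathcal P}J(B)\ge(1-\eta)J-C\ell^2.\tag{10}$$
Take $s=\eta/\ell$, so that $(1-s)n^{-s}\ge1-2\eta$. Independence, the arithmetic–geometric mean inequality within each cell, and Lemma 4.1 give
$$\mathsf Ee^{-sZ}\le\prod_{B\in\mathcal P}\Big(\int\bar p\,(\bar p_B/\bar p)^{1-s}\Big)^{|B|}\le e^{-s(1-2\eta)J_{\mathcal P}}.$$
By Markov's inequality, $Z\ge(1-2\eta)J_{\mathcal P}-3\ell^2/\eta$ except with probability at most $e^{-3\ell}$. When this holds, (9) and (10) give $T\ge(1-20\eta)J-C\ell^2$. ∎

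The closest classical result is that of Hájek [7]. For two samples from a fixed pair of densities, he showed that a rank test tailored to that pair attains the best Bahadur slope. Theorem 5.6 uses one statistic, allows $n$ distinct densities, and is uniform over all chains.

### 5.4 Asymptotic Optimality of the MS-CUSUM Algorithm

**Theorem 5.7.** *For every exploding process satisfying (G) and every $\epsilon\in(0,1)$, as $\gamma\to\infty$,*
$$N((1-\epsilon)\log\gamma)-o(1)\le\mathcal D(\gamma)\le\mathrm{WADD}(\tau_{ms})\le N((1+\epsilon)\log\gamma)+o(1).$$
*In particular, $\mathrm{WADD}(\tau_{ms})\le\mathcal D(\gamma^{1+\epsilon})+o(1)$. If $J_n$ is regularly varying with positive index, then*
$$\mathrm{WADD}(\tau_{ms})\sim\mathcal D(\gamma)\sim N(\log\gamma).$$

*Proof.* The first two inequalities follow from Theorems 4.2 and 5.2. For the third, let $n_1=N((1+\epsilon)A)$, which tends to infinity. By (G), for large $\gamma$ and all $n\ge n_1$,
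$$(1-\epsilon/8)J_n-C_{\epsilon/8}\log^2(n+1)-2\log n-\log4\ge(1-\epsilon/4)J_n\ge A.$$
The window $X_\nu,\dots,X_{\nu+n-1}$ is independent of the pre-change observations. Applying Theorem 5.6 to it gives
$$\mathsf P_\nu(\tau_{ms}-\nu+1>n\mid X_1,\dots,X_{\nu-1})\le n^{-3},\qquad n\ge n_1.$$
Thus $\mathrm{WADD}(\tau_{ms})\le n_1+\sum_{n\ge n_1}n^{-3}=n_1+o(1)$.

For the second claim, apply the upper bound at $\gamma$ and the lower bound at $\gamma^{1+\epsilon}$, with a parameter $\eta$ such that $1+\eta\le(1-\eta)(1+\epsilon)$. For the last claim, $N$ is regularly varying, and we let $\epsilon\downarrow0$. ∎

The algorithm also makes use of pre-change data when they are present.

**Corollary 5.8.** *Suppose, as in [3], that $n^{-1}\sum_{j<n}D(f_j\|g)\to I\in(0,\infty)$. Condition (G) is not required. If $\nu/\log\gamma\to\infty$ and $\nu=o(\gamma)$, then for every $\epsilon>0$,*
$$\mathsf P_\nu\big(\nu\le\tau_{ms}\le\nu+(1+\epsilon)(\log\gamma)/I\big)\to1.$$

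*Proof.* By Theorem 5.2, $\mathsf P_\nu(\tau_{ms}<\nu)\to0$.

Fix $\eta>0$ and choose $k$ with $D(f_k\|g)>I-\eta$. Truncating and normalizing $\log(f_k/g)$ gives a bounded nondecreasing $\psi$ with $\int ge^\psi=1$ and $\int f_k\psi>I-\eta$. By stochastic order, $\int f_j\psi>I-\eta$ for all $j\ge k$.

Fix an integer $K\ge e^{\sup\psi}/\eta$, and let $n=\lfloor(1+\epsilon)A/I\rfloor$. Consider the window formed by the last $Kn$ pre-change observations and the first $n$ post-change observations. Its densities form a chain, and their average satisfies $\int\bar pe^\psi\le1+\eta$. The variational inequality $D(p\|h)\ge\int p\psi-\log\int he^\psi$ gives
$$J\ge\sum_{j<n}D(f_j\|\bar p)\ge n(I-2\eta)-O(1).$$
For small $\eta$, this eventually exceeds $(1+\epsilon/2)A$. The window has length $O(A)$, so by Theorem 5.6 it triggers an alarm with probability tending to one. ∎

### 5.5 Sharpness of the Finite-Sample Bound

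The first part of the next result shows that no statistic satisfies both the moment bound of Theorem 5.2 and Theorem 5.6 with remainder $o(\log^2n)$. The second shows that, under stochastic order alone, ranks can lose essentially all the information.

**Proposition 5.9.**

1. *There is a $c>0$ with the following property. If statistics $T_n'(X_1,\dots,X_n)$ satisfy $\mathsf E^he^{T_n'}\le2$ for all $h$, then for large $n$ there are chains of length $n$ with $J\ge c\log^2n$ along which $\mathsf P(T_n'\ge J/2)\to0$.*
2. *For every $n$ and $\eta>0$, there are stochastically increasing densities $p_1,\dots,p_n$ with $J=n\log n$ for which the ordering of the observations is within $\eta$ of uniform in total variation.*

*Proof.* For part 1, let $h$ be the exponential density with $\int_b^\infty h=4^{-b}$, and let $m=\lfloor\frac13\log_4(n/2)\rfloor$. For a binary array $\xi=(\xi_{ab})$, with $2m<a\le3m$ and $1\le b\le m$, set
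$$p_i\propto he^{\psi_i},\qquad\psi_i(x)=\sum_{a,b}\xi_{ab}\,2^{b-a}\,\mathbf 1\{n+1-i\le4^a\}\,\mathbf 1\{x>b\}.$$
Each $\psi_{i+1}-\psi_i$ is nondecreasing, so this is a chain. Also $0\le\psi_i\le1$, and $p_i=h$ for $i\le n/2+1/2$.

Since $|\log(p_i/h)|\le1$, we have $\|\sqrt{p_i}-\sqrt h\|_2^2\ge\operatorname{Var}_h(\psi_i)/(4e)$. The indicators $\mathbf 1\{x>b\}$ are positively correlated and have variances at least $\frac34 4^{-b}$. Writing $|\xi|$ for the number of ones, (6) gives
$$J\ge\frac1{8e}\sum_i\operatorname{Var}_h(\psi_i)\ge\frac{3|\xi|}{32e}\ge\frac{|\xi|}{30}.$$

Let $\Lambda_\xi$ be the likelihood ratio of the sample with respect to $\mathsf P^h$. Since $\int he^{\psi_i}\ge1$ and $0\le e^{\psi_i}-1\le\sqrt3\,\psi_i$, two arrays satisfy $\int p_ip_i'/h\le1+3\int h\psi_i\psi_i'$. Hence
$$\mathsf E^h[\Lambda_\xi\Lambda_{\xi'}]\le e^{3\xi^{\mathsf T}\Gamma\xi'},\qquad\Gamma_{ab,a'b'}=2^{-|a-a'|-|b-b'|}.$$

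Give $\xi$ and $\xi'$ independent Bernoulli($q$) entries. The symmetric matrix $\Gamma$ has row sums at most $9$. Averaging the bound over $\xi$ therefore gives at most $e^{C_1q|\xi'|}$. Averaging next over $\xi'$ gives at most $e^{C_2q^2m^2}$. Here $C_1,C_2\ge1$ are absolute constants.

Take $q=1/(240C_2)$ and $E=\{T_n'\ge qm^2/120\}$. By Cauchy–Schwarz and Markov's inequality, the average over $\xi$ of the probability of $E$ is at most
$$\big(2e^{C_2q^2m^2-qm^2/120}\big)^{1/2}\to0.$$
Meanwhile $|\xi|\ge qm^2/2$ with probability tending to one. So there are arrays with $J\ge qm^2/60$ under which the probability of $E$ tends to zero. For these arrays $\{T_n'\ge J/2\}\subset E$, which proves part 1.

For part 2, let $X_i=K_i+(i-1+U_i)/n$. Here the $K_i$ are uniform on $\{1,\dots,M\}$, the $U_i$ are uniform on $(0,1)$, and all are independent. The densities are increasing translates of one another and are mutually singular, so $J=n\log n$. The $K_i$ are distinct with probability at least $1-n^2/M$, and given this event the ordering is uniform. Take $M\ge n^2/\eta$. ∎

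### 5.6 Gaussian Example

Let $g=\mathcal N(0,1)$ and $f_j=\mathcal N(\mu_j,1)$, with $0\le\mu_0\le\mu_1\le\cdots$. If $H$ denotes differential entropy, then $J_n=n[H(\bar f_n)-H(g)]$. In the first three cases below, Theorem 5.7 shows that MS-CUSUM attains the stated delay.

**Polynomial growth.** Let $\mu_j=cj^\alpha$ with $c,\alpha>0$, and put $\alpha_*=\min\{\alpha,1\}$. The bound $J_n\le n\log n$ and the Gaussian maximum entropy bound give $J_n\le\alpha_*n\log n+O(n)$.

For fixed $\eta\in(0,1)$, the means with $\eta n\le j<n$ are spaced by at least a constant times $n^{\alpha-1}$. Their average density is thus $O(n^{-\alpha_*})$, and its entropy is at least $\alpha_*\log n-O(1)$. Restricting to these indices and letting $\eta\downarrow0$ gives $J_n\sim\alpha_*n\log n$. Therefore
$$\mathcal D(\gamma)\sim\frac{\log\gamma}{\min\{\alpha,1\}\,\log\log\gamma}.$$
With known densities the delay has order $(\log\gamma)^{1/(2\alpha+1)}$ [13]. With an unknown background, linear growth already reaches the limit in Theorem 4.2(2), and faster growth brings no first-order gain.

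**Logarithmic growth.** Let $\mu_j=c\log(j+1)$. After a shift by $-c\log n$, the densities $\bar f_n$ converge pointwise to the density of $Z-cY$, where $Z$ is standard normal and $Y$ is an independent standard exponential. The shifted densities and their second moments are uniformly bounded, so their entropies converge. Therefore
$$\mathcal D(\gamma)\sim\frac{\log\gamma}{H(Z-cY)-H(Z)}.$$

**Slow saturation.** Let $\mu_j=\mu-c(j+1)^{-\beta}$, with $0<c\le\mu$ and $0<\beta<1/2$. Let $\bar\mu$ be the average of the first $n$ means. Then
$$v_n:=\sum_{j<n}(\mu_j-\bar\mu)^2\sim\frac{c^2\beta^2\,n^{1-2\beta}}{(1-2\beta)(1-\beta)^2}.$$
Apply (1) with $h=\mathcal N(\bar\mu,1)$, and bound $D(\bar f_n\|h)$ by the $\chi^2$ divergence. This gives
$$0\le v_n/2-J_n\le n(\mathsf Ee^{UU'}-1)=O(v_n^2/n),$$
where $U,U'$ are independent uniform draws from the bounded, centered values $\mu_j-\bar\mu$. Thus $J_n\sim v_n/2$, and
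$$\mathcal D(\gamma)\sim\Big(\frac{2(1-2\beta)(1-\beta)^2}{c^2\beta^2}\log\gamma\Big)^{1/(1-2\beta)}.$$

**Fast saturation.** The numerical example of [3] has $\mu_j=\arctan j$. Here (1) gives
$$J_n\le\frac12\sum_{j\ge0}\Big(\frac\pi2-\arctan j\Big)^2\le\frac{5\pi^2}{24}.$$
By Theorem 4.2(3), $\mathcal D(\gamma)\ge\gamma/1000$ for large $\gamma$. This object cannot be detected quickly without information about the background.

## 6. Conclusions

We showed that an exploding process can be detected without a model and without a training sample. Under (G), the optimal worst-case delay is determined by the Jensen–Shannon information among the post-change densities, and one rank-based algorithm attains it to first order.

The remainder $\log^2n$ is sharp for a single window, but we have not determined the optimal delay when $J_n$ is unbounded and (G) fails. The constants in the algorithm were chosen to keep the proofs short, and its performance at moderate $\gamma$ has not been studied numerically. It also scans all past windows, and finding a recursive version remains open.
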